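\documentclass[leqno,a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\pu}{\overline{p}}
\newcommand{\pl}{\underline{p}}

\title{Additive average Schwarz for nonlinear multiscale problems: fixed coarse
spaces of nearly minimal dimension for the weighted $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct coarse spaces for the additive Schwarz method applied to the
$p$-Laplacian, $1<p<\infty$, with an arbitrary positive scalar coefficient and
linear elements on a shape regular mesh. The spaces are linear and do not depend
on the load or on the iterates. In two dimensions, for simple polygonal
subdomains meeting the Dirichlet boundary in connected or empty sets, averages
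over suitable arcs of the subdomain boundaries give a convergence bound that
depends only on $p$, the shape regularity and a prescribed threshold. As for
constant coefficients, the bound is algebraic when $p\ne2$. The number of arcs is
at most $8\max\{1,M\}$, where $M$ is the largest number of disjointly supported
low energy functions on the subdomain. A second construction covers three
dimensions and overlapping subdomains with logarithmic losses. For the
non-overlapping method we also show that the same count, taken over the whole
domain, bounds from below the dimension of every effective fixed coarse space.
This bound is attained up to the factor $8$ and logarithmic losses in the
threshold.
\end{abstract}

\section{Introduction}

For linear elliptic problems with highly varying coefficients, the design of a
robust two-level Schwarz method is well understood. One solves local eigenvalue
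problems and puts the troublesome eigenfunctions into the coarse space. The first
omitted eigenvalue then bounds the condition number, and the min-max principle
shows that no smaller local space gives the same local estimate. All of this
rests on the spectral theorem. For the $p$-Laplacian, the basic model of power
law materials, that theorem is not available. Eigenfunctions provide no
orthogonal expansion, minimal energy extension is not a linear operation, and the
coefficient of the linearized problem changes with the iterate. The purpose of
this paper is to show that the conclusions of the linear theory nevertheless
largely survive.

The additive average Schwarz method was introduced in \cite{BDV} and studied for
rough coefficients in \cite{DS}. Its coarse functions are built from one average
over the boundary of each subdomain. Marcinkowski and Rahman \cite{MR} enriched
this space with local eigenfunctions and obtained bounds independent of the
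coefficient. Yu, Dryja and Sarkis \cite{YDS} used instead an eigenvalue problem
that compares the harmonic extension with the extension by zero. Overlapping
counterparts are given in \cite{GE,Sp}.

For convex minimization, Tai and Xu \cite{TX} and Park \cite{Pa} reduced the
convergence of Schwarz methods to a stable splitting. For the $p$-Laplacian with
a constant coefficient this gives algebraic rates; see \cite{LP} for linear
convergence under further assumptions. Adaptive coarse spaces computed from
linearizations have been used successfully for high contrast $p$-Laplace problems
in \cite{HKL}; see \cite{HoKL,KLW} for recent computational work on coarse spaces
for nonlinear problems and \cite{CESY,LaP} for related multiscale
discretizations. We know of no earlier construction for $p\neq2$ with a
convergence bound independent of both the coefficient and $H/h$, or with a
guarantee that its dimension is close to the smallest possible.

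We replace the number of bad eigenvalues by the largest number $M$ of disjointly
supported functions whose energy is small compared with that of their interface
values extended by zero. One may think of $M$ as the number of channels, defined
for any coefficient and any $p$. The results are as follows.
\begin{itemize}
\item In two dimensions, under a mild topological condition on the subdomains,
the single average of \cite{BDV} can be replaced by averages over at most
$8\max\{1,M\}$ arcs. The convergence bound is then independent of the
coefficient, of $H/h$ and of the number of subdomains (Theorem~\ref{thm:main}).
No eigenvalue problem is solved.
\item The same dimension suffices in three dimensions and for overlapping
subdomains, at the price of logarithmic factors (Theorems~\ref{thm:main}
and~\ref{thm:ovl}).
\item For the non-overlapping method, any fixed coarse space whose dimension is
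below the global count is slow for some load (Theorem~\ref{thm:low}). A global
version of our construction is therefore nearly as small as any coarse space
can be.
\end{itemize}
All subproblems are assumed to be solved exactly. The constants are not
optimized, and we report no numerical experiments.

The tools come from graph algorithms. We solve a simple problem for each shortest
path metric on the mesh, and combine the solutions by multiplicative reweighting.
This scheme is due to R\"acke \cite{Ra} and was used for $\ell_p$ norms by
Englert and R\"acke \cite{ER}. Our choice of centres follows Mettu and Plaxton
\cite{MP}, and our use of random partitions follows \cite{KLPT,LOT}. For $p=2$,
the comparison of eigenvalues with disjointly supported functions is due to Lee,
Oveis Gharan and Trevisan \cite{LOT}. One of our steps, Lemma~\ref{lem:ext},
gives a linear extension operator with absolutely bounded norm on every weighted
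planar graph. Its endpoint versions $p=1$ and $p=\infty$ go back to \cite{En} and
\cite{LN}, and Fefferman and Klartag \cite{FK} treated radially symmetric binary
trees for $1<p<\infty$.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$ and on the
shape regularity of the mesh, and $a\simeq b$ if $a\lesssim b\lesssim a$.

Sections~\ref{sec:pr} and~\ref{sec:asm} describe the problem and the iteration,
and Section~\ref{sec:coarse} defines the coarse spaces. The convergence bound is
proved in Section~\ref{sec:bound}. Section~\ref{sec:ovl} treats overlapping
subdomains, and Section~\ref{sec:low} contains the lower bound.

\section{Discrete problems}\label{sec:pr}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a polygonal or polyhedral domain with
a shape regular simplicial mesh. Let $V^h$ be the space of continuous piecewise
linear functions vanishing on $\partial\Omega$, with nodal basis $\{\phi_x\}$.
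Fix $1<p<\infty$ and put
\[
 q=\frac p{p-1},\qquad \pl=\min\{2,p\},\qquad \pu=\max\{2,p\}.
\]
Given a positive coefficient $\alpha\in L^1(\Omega)$ and a linear functional $f$
on $V^h$, we seek the minimizer $u^*\in V^h$ of
\[
 J(u)=\frac1p\|u\|^p-f(u),\qquad \|u\|^p=\int_\Omega\alpha|\nabla u|^p\,dx .
\]

The domain is divided into connected non-overlapping subdomains
$\Omega_1,\dots,\Omega_N$, each a union of elements. The set of nodes in
$\bigcup_k\partial\Omega_k\setminus\partial\Omega$ is denoted by $\Gamma_h$.

A \emph{patch} $\omega$ is a connected union of closed elements. Its $\nu_\omega$
nodes and its edges form a connected graph $G=(X,E)$, which is planar if $d=2$.
For an edge $e=xy$ let $\delta_eu=|u(x)-u(y)|$, and define
\[
 w_e=\sum_{\kappa:\ e\subset\kappa\subset\omega}h_\kappa^{-p}\int_\kappa\alpha\,dx,
 \qquad |u|_w^p=\sum_{e\in E}w_e(\delta_eu)^p,
\]
where $\kappa$ denotes an element and $h_\kappa$ its diameter. Since gradients
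are constant on elements,
\begin{equation}\label{eq:equiv}
 |u|_w^p\simeq\int_\omega\alpha|\nabla u|^p\,dx .
\end{equation}
Let $Z=X\cap\partial\Omega$, and let $U$ be the space of functions on $X$ that
vanish on $Z$. We also put
\begin{equation}\label{eq:mu}
 \mu_x=\sum_{e\ni x}w_e\ \ (x\in X\cap\Gamma_h),\qquad
 \mu_x=0\ \ \text{otherwise},\qquad
 \|u\|_\mu^p=\sum_x\mu_x|u(x)|^p .
\end{equation}
The weights depend on the patch, and we write $\mu^\omega$ when this matters.
Directly from the definition,
\begin{equation}\label{eq:zero}
 |v|_w\le2\|v\|_\mu\qquad\text{if $v$ vanishes outside }\Gamma_h .
\end{equation}

\section{Additive Schwarz method}\label{sec:asm}

The local spaces are $V_k=V^h\cap H^1_0(\Omega_k)$, $k=1,\dots,N$, and
$V_x=\operatorname{span}\{\phi_x\}$, $x\in\Gamma_h$. In \cite{BDV,MR} the
interface values belong to the coarse space. We give them their own
one-dimensional spaces, so that $\dim V_0$ is the true size of the global
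nonlinear problem. Below, $i$ runs over all local spaces and the coarse space
$V_0\subset V^h$. At most $N_0=d+2$ of these spaces are nonzero on any element.

Starting from $u^0=0$, the iteration is
\begin{equation}\label{eq:it}
 z_i^n=\operatorname*{argmin}_{z\in V_i}J(u^n+z),\qquad
 u^{n+1}=u^n+\frac1{N_0}\sum_iz_i^n .
\end{equation}
Let $e_n=J(u^n)-J(u^*)$. Convexity on each element gives
\begin{equation}\label{eq:descent}
 N_0(e_n-e_{n+1})\ge\sum_i\bigl(J(u^n)-J(u^n+z_i^n)\bigr)\ge0 .
\end{equation}
The \emph{splitting constant} is the least $C_0\ge1$ such that every $u\in V^h$
can be written as
\[
 u=\sum_iu_i,\qquad u_i\in V_i,\qquad \sum_i\|u_i\|^p\le C_0^p\|u\|^p .
\]

\section{Coarse spaces and interpolation operators}\label{sec:coarse}

Fix a threshold $\tau\ge1$. For a patch $\omega$, let $M_\omega(\tau)$ be the
largest number of functions $\psi\in U$, supported on pairwise disjoint sets of
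nodes, that satisfy
\begin{equation}\label{eq:bad}
 \|\psi\|_\mu>\tau|\psi|_w .
\end{equation}
We put $m_\omega=\max\{1,M_\omega(\tau)\}$. An edge meets at most two of the
supports, so for disjointly supported functions
\begin{equation}\label{eq:disj}
 \Bigl|\sum_jc_j\psi_j\Bigr|_w^p\le2^{p-1}\sum_j|c_j|^p|\psi_j|_w^p .
\end{equation}

We consider three types of coarse spaces.
\begin{itemize}
\item ARC. Here $d=2$ and the patches are the closed subdomains. Each
$\partial\Omega_k$ is assumed to be a simple closed polygon, with
$\partial\Omega_k\cap\partial\Omega$ connected or empty.
\item SUBD. The patches are the closed subdomains, with no further assumption.
\item GLOB. There is a single patch, $\overline\Omega$.
\end{itemize}
On each patch the interpolation operator is a product of two linear maps,
\begin{equation}\label{eq:I}
 I_\omega=\Ext R .
\end{equation}
The map $R$ acts on the interface values and has rank at most $8m_\omega$. For
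ARC it replaces these values by their $\mu$-weighted averages over arcs, that is,
sets of consecutive interface nodes of $\partial\Omega_k$
(Lemma~\ref{lem:arcs}). For the other two types it is given by
Lemma~\ref{lem:rank}. The map $\Ext$ extends the interface values, together with
zero values on $Z$, to the whole patch (Lemma~\ref{lem:ext}). If a patch has no
interface node, we take $I_\omega=0$.

Each node outside $\partial\Omega$ is assigned to one patch containing it. An
interface node $x$ is assigned to a patch with the largest $\mu^\omega_x$. With
$\chi_\omega$ the indicator of the nodes assigned to $\omega$, and with products
taken nodewise, we define
\begin{equation}\label{eq:V0}
 V_0=\sum_\omega\chi_\omega\operatorname{range}(I_\omega).
\end{equation}
This space depends on the mesh, the subdomains, $\alpha$, $p$ and $\tau$, but not
on $f$.

\begin{remark}
Let $\lambda_1\le\lambda_2\le\cdots$ be the min-max values of
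$|u|_w^p/\|u\|_\mu^p$ on $U$, taken over subspaces or over symmetric sets of
given genus. By \eqref{eq:disj}, at least $M_\omega(\tau)$ of them are smaller
than $2^{p-1}\tau^{-p}$. Thus $M_\omega(\tau)\le m$ for
$\tau^p=2^{p-1}/\lambda_{m+1}$, and the bounds below can be read in terms of a
first omitted eigenvalue, as in \cite{MR,YDS}. If $\alpha$ is constant on a shape
regular subdomain of diameter $H$ with a quasi-uniform mesh, the trace and
Poincar\'e inequalities give $M_\omega(\tau)\le1$ for some $\tau$ of order
$(H/h)^{1/q}$. For $p=2$ this is the classical bound $H/h$.
\end{remark}

\section{Convergence bound}\label{sec:bound}

The following theorem is the main result.

\begin{theorem}\label{thm:main}
Let $\tau\ge1$ and let $V_0$ be the space \eqref{eq:V0}. Put $\Lambda=1$ for the
type ARC. For SUBD and GLOB put $\Lambda=\max_\omega\log_2(2m_\omega)$ if $d=2$,
and $\Lambda=\max_\omega\log_2(2m_\omega)\log^2\nu_\omega$ if $d=3$. Then
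\[
 \dim V_0\le8\sum_\omega m_\omega,\qquad C_0\lesssim\Lambda\tau .
\]
For every $f$ and every $\varepsilon\in(0,\frac12]$, the iteration \eqref{eq:it}
reaches $e_n\le\varepsilon e_0$ after
\[
 n\lesssim(\Lambda\tau)^{\max\{2,q\}}\,\varepsilon^{-\gamma},\qquad
 \gamma=\frac{\pu-\pl}{\pu(\pl-1)},
\]
steps. For $p=2$ the factor $\varepsilon^{-\gamma}$ is replaced by
$\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
The dimension bound follows from the rank bounds in Lemmas~\ref{lem:arcs}
and~\ref{lem:rank}. The bound on $C_0$ is Lemma~\ref{lem:split}, and
Lemma~\ref{lem:conv} turns it into the iteration count.
\end{proof}

\subsection*{An energy estimate}

The first lemma is of the type proved in \cite{TX,Pa}. We include the argument to
show that its constants do not involve $\alpha$. Let
$\mathcal D(u;v)=J(u+v)-J(u)-J'(u)v$. The standard pointwise inequalities for
$|\xi|^p$, cf.\ \cite{BL}, give
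\begin{equation}\label{eq:breg}
 \mathcal D(u;v)\simeq\int_\Omega\alpha(|\nabla u|+|\nabla v|)^{p-2}|\nabla v|^2dx .
\end{equation}
Suppose that at most $N_0$ of the functions $v_i$ are nonzero on any element, and
let $W^p=\sum_i\|v_i\|^p$. Then \eqref{eq:breg} and H\"older's inequality yield
\begin{equation}\label{eq:two}
 (\|u\|+W)^{p-\pu}\,W^{\pu}\lesssim\sum_i\mathcal D(u;v_i)
 \lesssim(\|u\|+W)^{p-\pl}\,W^{\pl}.
\end{equation}

\begin{lemma}\label{lem:conv}
For any $V_0$, the iteration count of Theorem~\ref{thm:main} holds with $C_0$ in
place of $\Lambda\tau$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|u^*\|=1$. Then $f$ has dual norm one and
$e_0=1/q$. From $J(u^n)\le0$ we get $\|u^n\|\lesssim1$. Let $v=u^*-u^n$. Since
$e_n=\mathcal D(u^*;-v)$, \eqref{eq:two} gives $\|v\|\lesssim e_n^{1/\pu}$.
Convexity gives $J'(u^n)v\le-e_n$.

Split $v=\sum_iv_i$ with the constant $C_0$, and let $0<\theta\le1/C_0$.
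Comparing $z_i^n$ with $\theta v_i$ in \eqref{eq:descent} and using
\eqref{eq:two}, we find
\[
 N_0(e_n-e_{n+1})\ge\theta e_n-C\bigl(\theta C_0e_n^{1/\pu}\bigr)^{\pl}.
\]
Put $a=\pl/(\pl-1)=\max\{2,q\}$ and $\theta=c\,e_n^\gamma C_0^{-a}$. The last
term then equals $Cc^{\pl-1}\theta e_n$. For small $c$ we obtain
$e_n-e_{n+1}\gtrsim C_0^{-a}e_n^{1+\gamma}$. If $\gamma=0$, this is geometric
decay. If $\gamma>0$, it implies
$e_{n+1}^{-\gamma}-e_n^{-\gamma}\gtrsim C_0^{-a}$.
\end{proof}

\subsection*{Metrics and reweighting}

Lemmas~\ref{lem:ext}, \ref{lem:centres}, \ref{lem:poinc} and~\ref{lem:rank} below
hold for any connected graph $G=(X,E)$, any weights $w>0$, any $Z\subset X$, and
any nonzero $\mu\ge0$ supported in $X\setminus Z$. In them, $m\ge1$ is an integer
such that there are at most $m$ disjointly supported functions in $U$ satisfying
\eqref{eq:bad}.

Positive edge lengths $\ell_e$ define a shortest path metric $\dist$, with closed
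balls $B(x,r)$. We use two known results. They hold for all lengths, with an
absolute constant $\beta\ge1$ if $G$ is planar and with $\beta=O(\log|X|)$ in
general.
\begin{itemize}
\item[(A)] \emph{Padded partitions} \cite{KPR,Ba}; see also \cite{LOT}. For every
$\Delta>0$ there is a random partition of $X$ into sets of diameter at most
$\Delta$ such that, for each $x$, the ball $B(x,\Delta/\beta)$ lies in one set
with probability at least $1/2$.
\item[(B)] \emph{Zero-extension} \cite{CKR}. For every nonempty $Y\subset X$ and
all $c_e\ge0$ there is a map $\rho:X\to Y$, equal to the identity on $Y$, with
\[
 \sum_{e=xy}c_e\dist(\rho(x),\rho(y))\le\beta\sum_ec_e\ell_e .
\]
Such a map can be found in randomized polynomial time.
\end{itemize}
We also need the usual multiplicative weights argument, in the following form.

\begin{lemma}\label{lem:mw}
Let $\nu\ge2$. Suppose that a rule assigns to each $\xi\in(0,\infty)^\nu$ a
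vector $g\in[0,\infty)^\nu$ with $\sum_j\xi_jg_j\le A\sum_j\xi_j$. Then there are
$T=\lceil\nu\ln\nu\rceil$ outputs $g^1,\dots,g^T$ of the rule whose average
satisfies $\avg_tg_j^t\le6A$ for all $j$.
\end{lemma}

\begin{proof}
Let $A=1$ and $y_j^0=1$. In round $t$, apply the rule to
$\xi_j=y_j^{t-1}+\nu^{-1}\sum_iy_i^{t-1}$ and set
$y_j^t=y_j^{t-1}(1+g_j^t/(2\nu))$. Then $g_j^t\le2\nu$, and $\sum_jy_j^t$ grows
by a factor of at most $1+1/\nu$ in each round. As $1+z\ge2^z$ on $[0,1]$,
\[
 2^{\sum_tg_j^t/(2\nu)}\le y_j^T\le\nu e^{T/\nu}.
\]
Hence $\sum_tg_j^t\le4T/\ln2\le6T$.
\end{proof}

\subsection*{An estimate of the extension operator}

\begin{lemma}\label{lem:ext}
For every nonempty $Y\subset X$ there is a linear extension operator
$\Ext:\mathbb R^Y\to\mathbb R^X$ such that $|\Ext(u|_Y)|_w\le12\beta|u|_w$ for
all $u\in\mathbb R^X$.
\end{lemma}

\begin{proof}
Given $\xi,\eta\in(0,\infty)^E$, let $\rho$ be the map in (B) for
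$\ell_e=(\xi_e/w_e)^{1/p}$ and $c_e=\eta_e^{1/q}w_e^{1/p}$. For $e=xy$ let $P_e$
be a shortest path from $\rho(x)$ to $\rho(y)$. Define
\[
 g_{e'}=\frac{\ell_{e'}}{p\,\xi_{e'}}\sum_{e:\,e'\in P_e}c_e,\qquad
 g'_e=\frac{c_e}{q\,\eta_e}\sum_{e'\in P_e}\ell_{e'} .
\]
By (B),
\[
 \sum_e(\xi_eg_e+\eta_eg'_e)=\sum_e\sum_{e'\in P_e}c_e\ell_{e'}
 \le\beta\sum_e\xi_e^{1/p}\eta_e^{1/q}\le\beta\sum_e(\xi_e+\eta_e).
\]
Let $u$ be arbitrary, put $a_e=w_e^{1/p}\delta_eu$, and let $b_e\ge0$. The
triangle inequality along $P_e$ and Young's inequality give
\[
 \sum_eb_ew_e^{1/p}\delta_e(u\circ\rho)
 \le\sum_e\sum_{e'\in P_e}c_e\ell_{e'}\,
   \frac{a_{e'}}{\xi_{e'}^{1/p}}\,\frac{b_e}{\eta_e^{1/q}}
 \le\sum_e(g_ea_e^p+g'_eb_e^q).
\]
Apply Lemma~\ref{lem:mw} to the rule $(\xi,\eta)\mapsto(g,g')$. With the
resulting maps $\rho_t$, set $\Ext(u|_Y)=\avg_tu\circ\rho_t$. This is a linear
extension operator, and
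\[
 \sum_eb_ew_e^{1/p}\delta_e\Ext(u|_Y)\le6\beta\Bigl(|u|_w^p+\sum_eb_e^q\Bigr).
\]
Take $|u|_w\le1$ and maximize over $\sum_eb_e^q=1$.
\end{proof}

\subsection*{An averaged Poincar\'e inequality}

We first show that in every metric a few centres are, on average, close to all
nodes. This is the only place where the hypothesis on $m$ is used.

\begin{lemma}\label{lem:centres}
For any lengths $\ell$ there is a set $S\subset X\setminus Z$ with $|S|\le2m$ and
$S\cup Z\neq\emptyset$ such that $D(x)=\dist(x,S\cup Z)$ satisfies
\begin{equation}\label{eq:centres}
 \sum_x\mu_xD(x)^p\le40(16\beta\tau)^p\sum_ew_e\ell_e^p .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\sum_ew_e\ell_e^p$ and $\lambda=2\tau^pL/m$. We call $\|\psi\|_\mu^p$ the
mass of $\psi$, and we begin with the following observation.
\begin{itemize}
\item[$(*)$] At most $2m$ disjointly supported $1$-Lipschitz functions in $U$ can
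each have mass at least $\lambda$.
\end{itemize}
Indeed, at most $m$ of them satisfy \eqref{eq:bad}. Each of the others has
$|\psi|_w^p\ge\lambda\tau^{-p}=2L/m$. The sum of all the $|\psi|_w^p$ is at most
$2L$, because an edge meets at most two supports.

\emph{Choice of $S$.} Let $r_x>0$ be the least $r$ with
$r^p\mu(B(x,r))\ge\lambda$. Start with $S=\emptyset$ and visit the nodes in order
of increasing $r_x$. Add $x$ to $S$ if $\dist(x,S\cup Z)>4r_x$, the distance to
the empty set being infinite. At the end $D(x)\le4r_x$ for all $x$, and
$\dist(s,s')>2r_s+2r_{s'}$ for distinct $s,s'\in S$. The functions
$\max\{0,2r_s-\dist(s,\cdot)\}$, $s\in S$, therefore have disjoint supports. They
vanish on $Z$ and have mass at least $\lambda$, so $|S|\le2m$ by $(*)$.

\emph{Proof of \eqref{eq:centres}.} For $j\in\mathbb Z$ let
$A_j=\{x:2^j\le D(x)<2^{j+1}\}$ and $\Delta_j=2^{j-3}$. By (A) there is a
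partition into sets of diameter at most $\Delta_j$ for which the points
$x\in A_j$ with $B(x,\Delta_j/\beta)$ inside one set carry at least half of
$\mu(A_j)$. For each set $P$ of this partition that meets $A_j$, define the
$1$-Lipschitz function
\[
 \psi_{j,P}(y)=\min\{\Delta_j,\dist(y,X\setminus P)\},
\]
which is supported in $P$. Then
\[
 \sum_P\|\psi_{j,P}\|_\mu^p\ge\tfrac12\mu(A_j)(\Delta_j/\beta)^p
 \ge\tfrac12(16\beta)^{-p}\sum_{x\in A_j}\mu_xD(x)^p .
\]
On $P$ we have $\frac78 2^j\le D<\frac{17}8 2^j$. Hence these functions vanish on
$Z$, and those whose indices $j$ have the same parity are disjointly supported.
For one of the two parities their total mass is at least
$\frac14(16\beta)^{-p}\sum_x\mu_xD(x)^p$.

Each function has mass below $\lambda$. Indeed, if $x\in P\cap A_j$, then
$P\subset B(x,\Delta_j)$ and $\Delta_j\le D(x)/8<r_x$. We can thus collect the
functions of the chosen parity into groups of mass in $[\lambda,2\lambda)$,
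leaving a remainder of mass below $\lambda$. The sum over a group equals the
maximum over that group, so it is $1$-Lipschitz. By $(*)$ there are at most $2m$
groups. The total mass is therefore at most $(4m+1)\lambda\le10\tau^pL$, which
gives \eqref{eq:centres}.
\end{proof}

\begin{lemma}\label{lem:poinc}
There are maps $\pi_t:X\to S_t\cup Z$, $t=1,\dots,T$, with $|S_t|\le2m$, which
fix the points of $S_t\cup Z$ and have connected fibres, such that
\begin{equation}\label{eq:poinc}
 \avg_t\|u-u\circ\pi_t\|_\mu^p\lesssim(\beta\tau)^p|u|_w^p\qquad\forall u\in U .
\end{equation}
\end{lemma}

\begin{proof}
Given $\xi\in(0,\infty)^E$, apply Lemma~\ref{lem:centres} with
$\ell_e=(\xi_e/w_e)^{1/p}$. Take a shortest path forest rooted at $S\cup Z$. Let
$\pi(x)$ be the root of $x$ and $P_x$ the path to it, whose length is $D(x)$. By
H\"older's inequality,
\[
 |u(x)-u(\pi(x))|^p\le D(x)^{p-1}\sum_{e\in P_x}\ell_e^{1-p}(\delta_eu)^p .
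\]
Consequently
\[
 \|u-u\circ\pi\|_\mu^p\le\sum_eg_ew_e(\delta_eu)^p,\qquad
 g_e=\frac{\ell_e}{\xi_e}\sum_{x:\,e\in P_x}\mu_xD(x)^{p-1}.
\]
Here $\sum_e\xi_eg_e=\sum_x\mu_xD(x)^p\lesssim(\beta\tau)^p\sum_e\xi_e$ by
\eqref{eq:centres}. Lemma~\ref{lem:mw} completes the proof.
\end{proof}

\subsection*{Estimates of the interface operators}

Each map $u\mapsto u\circ\pi_t$ has rank at most $2m$ on $U$, but
\eqref{eq:poinc} holds only for the average, whose rank may be large. The next
two lemmas recover a single operator of small rank.

\begin{lemma}\label{lem:arcs}
For a patch of type ARC, the interface nodes can be divided into at most $8m$
arcs such that the operator $R$ of $\mu$-weighted averaging on each arc satisfies
$\|u-Ru\|_\mu\lesssim\tau|u|_w$ for all $u\in U$.
\end{lemma}

\begin{proof}
List the interface nodes in their order along $\partial\Omega_k$. In round $t$
label each node $x$ by $\pi_t(x)$, treating all points of $Z$ as one label. There
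are at most $2m+1$ labels. Since $Z$ is connected or empty, the nodes of the
patch with a given label form a connected subgraph.

No two labels occur in the list in the pattern $a,b,a,b$, for this would give two
disjoint paths in a closed disc with interlacing end points on its boundary. A
sequence on $k$ symbols without this pattern changes its symbol at most $2k-2$
times (the Davenport--Schinzel bound of order two). So the label changes at most
$4m$ times in each round.

Give each gap between consecutive nodes of the list a weight equal to the
fraction of rounds in which the label changes there. The total weight is at most
$4m$. Move along the list, and cut at a gap as soon as the weight accumulated
since the previous cut, including that gap, exceeds $1/2$. This makes fewer than
$8m$ cuts. The gaps inside any resulting arc $A$ have total weight at most $1/2$.
Hence, for $u\in U$, the function $u\circ\pi_t$ is constant on $A$ in at least
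half of the rounds, and
\[
 \min_{c\in\mathbb R}\sum_{x\in A}\mu_x|u(x)-c|^p
 \le2\avg_t\sum_{x\in A}\mu_x|u(x)-u(\pi_t(x))|^p .
\]
Replacing the best constant by the weighted average costs at most a factor $2^p$.
Sum over the arcs and use \eqref{eq:poinc} with $\beta\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:rank}
In general there is a linear operator $R$ of rank at most $8m$, acting on
functions on the support of $\mu$, such that
$\|u-Ru\|_\mu\lesssim\beta\tau\log_2(2m)\,|u|_w$ for all $u\in U$.
\end{lemma}

\begin{proof}
We work on the support of $\mu$, and operator norms refer to $\|\cdot\|_\mu$
unless stated otherwise. Put $k=2m$. For an integer $l\ge2$ to be fixed below,
let $\sigma=1/(16l)$ and $\Theta=k\sigma^{-p-1}$.

\emph{Step 1: sorting the nodes.} In round $t$, call the nonempty fibres of
$\pi_t$ over points of $S_t$ \emph{cells}. Let $b(x)$ be the average over $t$ of
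$1/\mu(F)$, where $F$ is the cell containing $x$. Rounds with $\pi_t(x)\in Z$
contribute zero. Then
\begin{equation}\label{eq:b}
 \sum_x\mu_xb(x)\le k .
\end{equation}
Define the \emph{classes} $X_j=\{x:\Theta^j\le b(x)<\Theta^{j+1}\}$,
$j\in\mathbb Z$. By \eqref{eq:b}, $\mu(X_j)\le k\Theta^{-j}$.

Let $F$ be a cell. Call $x\in F$ \emph{rare} if $b(x)\mu(F)<\sigma$. By Markov's
inequality, a given node is rare in at most a fraction $\sigma$ of the rounds. By
\eqref{eq:b}, the nodes of $F$ with $b(x)\mu(F)>\sigma\Theta$ have measure at
most $\sigma^p\mu(F)$. The remaining nodes of $F$ lie in at most two classes,
which divide them into at most two pieces. Call a piece \emph{heavy} if its
measure is at least $\sigma^p\mu(F)$. Nodes of $F$ that are neither rare nor in a
heavy piece are called \emph{light}. They have measure at most
$3\sigma^p\mu(F)$. A heavy piece $F'\subset X_j$ contains a node that is not
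rare, so
\begin{equation}\label{eq:heavy}
 \mu(F')\ge\sigma^{p+1}\Theta^{-j-1}\ge\Theta^{-2}\mu(X_j).
\end{equation}

\emph{Step 2: a symmetric operator.} Let $K_tu$ equal the $\mu$-average of $u$
over $F'$ on each heavy piece $F'$, and zero elsewhere. Let $L_tu$ equal $u$ at
rare nodes, the $\mu$-average of $u$ over $F$ at the light nodes of each cell
$F$, and zero elsewhere. Then $\|K_t\|\le1$ and $\|K_t+L_t\|\le1+3\sigma\le2$.
Moreover, $K_t+L_t$ reproduces $u\circ\pi_t$ for $u\in U$. For $K=\avg_tK_t$ and
$L=\avg_tL_t$, \eqref{eq:poinc} therefore gives
\begin{equation}\label{eq:KL}
 \|(I-K-L)u\|_\mu\le3\avg_t\|u-u\circ\pi_t\|_\mu\lesssim\beta\tau|u|_w .
\end{equation}
The light nodes contribute at most $3\sigma$ to $\|L\|$. The rare nodes
contribute a diagonal operator with entries in $[0,\sigma]$. Thus
$\|L\|\le4\sigma$.

\emph{Step 3: truncation.} Each $K_t$ is an orthogonal projection in
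$\ell^2(\mu)$ of rank at most $2k$. So $K$ is symmetric, with eigenvalues in
$[0,1]$ and trace at most $2k$. Let $\Pi$ be its spectral projection for the
eigenvalues above $1/2$. The rank of $\Pi$ is at most $4k=8m$.

The operator $K$ is block diagonal with respect to the classes, and it is zero on
$\{b=0\}$. On a nonempty class, normalize $\mu$ to a probability measure. By
\eqref{eq:heavy}, the block of $K$ then has norm at most $\Theta^2$ from $L^1$ to
$L^\infty$, and hence also from $L^p$ to $L^2$ and from $L^2$ to $L^p$. The
factorization $K^l(I-\Pi)=K\cdot K^{l-2}(I-\Pi)\cdot K$ shows that
\[
 \|K^l(I-\Pi)\|\le\Theta^42^{2-l}.
\]
Let $l$ be the least integer $l\geq 2$ with
$2^l\ge16k^4(16l)^{4p+4}=16\Theta^4$. Then $l\lesssim\log_2(2m)$, and the last
norm is at most $1/4$.

Put $Q=I+K+\dots+K^{l-1}$ and $Q'=QL+K^l(I-\Pi)$. We have $\|Q\|\le l$,
$\|Q'\|\le1/2$ and
\[
 I-Q'-K^l\Pi=Q(I-K-L).
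\]
The operator $R=(I-Q')^{-1}K^l\Pi$ has rank at most $8m$ and satisfies
\[
 I-R=(I-Q')^{-1}Q(I-K-L).
\]
The estimate now follows from \eqref{eq:KL}.
\end{proof}

\subsection*{The stable splitting}

\begin{lemma}\label{lem:split}
For the spaces \eqref{eq:V0}, $C_0\lesssim\Lambda\tau$.
\end{lemma}

\begin{proof}
Let $u\in V^h$ and consider one patch. In \eqref{eq:I}, $R$ is taken with
$m=m_\omega$ and $\Ext$ with $Y=(X\cap\Gamma_h)\cup Z$. Let $\tilde u$ equal $Ru$
at the interface nodes and $u$ at all other nodes. Then
$I_\omega u=\Ext(\tilde u|_Y)$. Lemma~\ref{lem:ext} and \eqref{eq:zero} give
\[
 |I_\omega u|_w\le12\beta\bigl(|u|_w+2\|u-Ru\|_\mu\bigr).
\]
By Lemma~\ref{lem:arcs} or~\ref{lem:rank}, the error $v_\omega=u-I_\omega u$
therefore satisfies
\begin{equation}\label{eq:local}
 |v_\omega|_w+\|v_\omega\|_\mu\lesssim\Lambda\tau|u|_w .
\end{equation}

Set $u_0=\sum_\omega\chi_\omega I_\omega u\in V_0$. The remainder
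$u-u_0=\sum_\omega\chi_\omega v_\omega$ has a unique decomposition
$\sum_ku_k+\sum_xu_x$ with $u_k\in V_k$ and $u_x\in V_x$. The sum of the $u_k$
with $\Omega_k\subset\omega$ is $v_\omega$ with its interface values set to zero.
So \eqref{eq:equiv} and \eqref{eq:zero} give
\[
 \sum_{\Omega_k\subset\omega}\|u_k\|^p\lesssim|v_\omega|_w^p+\|v_\omega\|_\mu^p .
\]
By shape regularity, a node lies in a bounded number of patches. If
$x\in\Gamma_h$ is assigned to $\omega$, then
$\|\phi_x\|^p\simeq\sum_{\omega'}\mu_x^{\omega'}\lesssim\mu_x^\omega$, and hence
$\|u_x\|^p\lesssim\mu_x^\omega|v_\omega(x)|^p$. Summing over the patches and
using \eqref{eq:local} and \eqref{eq:equiv}, we get
\[
 \sum_k\|u_k\|^p+\sum_x\|u_x\|^p\lesssim(\Lambda\tau)^p\|u\|^p .
\]
The same bound follows for $\|u-u_0\|^p$, since at most $d+1$ terms are nonzero
on any element. It then holds for $\|u_0\|^p$ by the triangle inequality.
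\end{proof}

\begin{remark}
The construction is effective. On a patch it takes
$O(\nu_\omega\log\nu_\omega)$ rounds, whatever the contrast. A round consists of
shortest path computations and either the selection of $S$ or one use of (B).
Lemma~\ref{lem:rank} needs in addition one symmetric eigenvalue problem and one
linear solve. The partitions in (A) enter only the analysis. It is not necessary
to know $m_\omega$. One tries $m=1,2,\dots$ and stops when $|S|\le2m$ and
\eqref{eq:centres} hold in all rounds. These two properties are all that the
later proofs use, and they cannot fail for $m=m_\omega$.
\end{remark}

\section{Overlapping subdomains}\label{sec:ovl}

Let $\chi_1,\dots,\chi_N$ be nonnegative continuous piecewise linear functions on
the mesh with sum one. Assume that their supports $\omega_k$ are connected and
that each element lies in at most $N_0-1$ of them. In this section the local
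spaces in \eqref{eq:it} are
\[
 V_k=\{v\in V^h:\ v(x)=0\text{ at all nodes with }\chi_k(x)=0\},
\]
and constants may also depend on $N_0$. On the patch $\omega_k$ we replace
\eqref{eq:mu} by
\[
 \mu_x=\sum_{e\ni x}w_e(\delta_e\chi_k)^p,\qquad x\notin Z,
\]
and we define $m_{\omega_k}$ through \eqref{eq:bad} as before.

\begin{theorem}\label{thm:ovl}
For every $\tau\ge1$ there is a coarse space spanned by at most $8m_{\omega_k}$
functions from each $V_k$ for which the conclusions of Theorem~\ref{thm:main}
hold, with $\Lambda$ as for the type SUBD.
\end{theorem}

\begin{proof}
Fix $k$. If $\mu=0$, take $I_k=0$. Otherwise let $R$ be given by
Lemma~\ref{lem:rank}. Attach a new leaf $x'$ to each node $x$ with $\mu_x>0$, by
an edge of weight $\mu_x$. This preserves planarity. Apply Lemma~\ref{lem:ext} to
the enlarged graph, with $Y$ consisting of $Z$ and the leaves. Let $I_ku$ be the
restriction to $X$ of the extension of the values $Ru(x)$ at $x'$ and $0$ on $Z$.
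Comparison with the function equal to $u$ on $X$ and to $Ru$ on the leaves gives
\[
 |I_ku|_w^p+\|I_ku-Ru\|_\mu^p\le(12\beta)^p\bigl(|u|_w^p+\|u-Ru\|_\mu^p\bigr).
\]
The discrete product rule gives $|\chi_kv|_w\le|v|_w+\|v\|_\mu$ for $v\in U$.
Hence $u_k=\chi_k(u-I_ku)\in V_k$ satisfies $|u_k|_w\lesssim\Lambda\tau|u|_w$.

Take $V_0=\sum_k\chi_k\operatorname{range}(I_k)$, which contains
$u_0=u-\sum_ku_k$. By \eqref{eq:equiv} and the bounded overlap,
$C_0\lesssim\Lambda\tau$. Lemma~\ref{lem:conv} applies without change.
\end{proof}

\section{A lower bound on the coarse dimension}\label{sec:low}

We return to the local spaces of Section~\ref{sec:asm}, and write $M_\Omega(\tau)$
for the count on the patch $\overline\Omega$.

\begin{theorem}\label{thm:low}
Let $V_0$ be any subspace of $V^h$ with $\dim V_0<M_\Omega(\tau)$. Then
$C_0\gtrsim\tau$. Moreover, there is a load $f\neq0$ for which $e_n\le e_0/2$
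implies $n\gtrsim\tau^{\min\{2,q\}}$.
\end{theorem}

\begin{proof}
Take $M_\Omega(\tau)$ disjointly supported functions $\psi_j$ satisfying
\eqref{eq:bad}, scaled so that $\|\psi_j\|_\mu=1$. By counting dimensions, there
are numbers $b_j$ with $\sum_j|b_j|^q=1$ such that the functional
\[
 g(v)=\sum_jb_j\sum_x\mu_x\operatorname{sign}(\psi_j(x))\,|\psi_j(x)|^{p-1}v(x)
\]
vanishes on $V_0$. It also vanishes on every $V_k$, and $|g(v)|\le\|v\|_\mu$ by
H\"older's inequality. Since $\|\phi_x\|^p\simeq\mu_x$, all $v_i\in V_i$ satisfy
\begin{equation}\label{eq:g}
 \Bigl|g\Bigl(\sum_iv_i\Bigr)\Bigr|\lesssim\Bigl(\sum_i\|v_i\|^p\Bigr)^{1/p}.
\end{equation}
The function $u=\sum_j\operatorname{sign}(b_j)|b_j|^{q-1}\psi_j$ has $g(u)=1$,
and $\|u\|\lesssim1/\tau$ by \eqref{eq:disj}. Together with \eqref{eq:g}, this
proves $C_0\gtrsim\tau$. It also shows that the dual norm of $g$ satisfies
$\|g\|_*\gtrsim\tau$.

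Now let $f=g/\|g\|_*$, so that $\|u^*\|=1$, $e_0=1/q$ and $\|u^n\|\lesssim1$.
Since $z_i^n$ is a minimizer,
\[
 J(u^n)-J(u^n+z_i^n)=\mathcal D(u^n+z_i^n;-z_i^n)\simeq\mathcal D(u^n;z_i^n)
\]
by \eqref{eq:breg}. Let $W_n^p=\sum_i\|z_i^n\|^p$. From \eqref{eq:descent} and
\eqref{eq:two},
\[
 (1+W_n)^{p-\pu}\,W_n^{\pu}\lesssim e_n-e_{n+1}\le1 .
\]
It follows first that $W_n\lesssim1$, and then that
$W_n^{\pu}\lesssim e_n-e_{n+1}$. By \eqref{eq:g} and H\"older's inequality,
\[
 f(u^n)\lesssim\tau^{-1}\sum_{j<n}W_j\lesssim\tau^{-1}n^{1-1/\pu}.
\]
If $e_n\le e_0/2$, then $J(u^n)\le-1/(2q)$, so $f(u^n)\ge1/(2q)$. As
$\pu/(\pu-1)=\min\{2,q\}$, the claim follows.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:low} together compare our construction with
all fixed coarse spaces. Suppose that, for a given $\alpha$, some space of
dimension $K\ge1$ halves the energy error within $n_0$ steps for every load. Then
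$M_\Omega(\tau)\le K$ for some $\tau\simeq n_0^{1/\min\{2,q\}}$. The GLOB space
for this threshold has dimension at most $8K$. It halves the error in a number of
steps that is polynomial in $n_0$ and $\log(2K)$ if $d=2$, and polynomial in
these and $\log\nu_\Omega$ if $d=3$.

\begin{remark}
The local counts used by ARC and SUBD may exceed the global count, but they are
needed by a construction that sees $\alpha$ on each subdomain only up to a
constant factor. Take any family of subdomains with pairwise disjoint closures,
and multiply $\alpha$ by a small constant on all other subdomains. This changes
none of the local counts. If the constant is small enough, the functions counted
on the chosen subdomains, extended by zero, satisfy \eqref{eq:bad} on
$\overline\Omega$. Hence, if the subdomains can be divided into $c$ such
families, some rescaled coefficient has
$M_\Omega(\tau)\ge c^{-1}\sum_kM_{\overline\Omega_k}(\tau)$.
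\end{remark}

\end{document}
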